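\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\trel}{t_{\rm rel}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Critical Scaling of the Cost of Inference on Planar Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study inference with binary variables on the edges of a planar graph of degree at most three, with arbitrary positive factor functions at its $N$ vertices. Let $\Lambda_a$ be the largest cross-ratio of the factor at $a$, and let $\eps_a$ be the positive part of $\ln[\Lambda_a/(3+2\sqrt3)]$. We prove that the Gibbs sampler has relaxation time at most $N^C\exp[C(\sum_a\eps_a^2)^{1/2}]$, with $C$ an absolute constant. The partition function can be approximated at a corresponding cost. Inference is thus polynomial up to and including the critical point, for any fields and frustration, and an excess $\eps$ at every vertex costs a factor $e^{O(\eps\sqrt N)}$. Conversely, for $\eps$ of order $N^{-\alpha}$ with $0\le\alpha<1/2$, approximation is NP-hard, and under the randomized Exponential Time Hypothesis the exponent $\eps\sqrt N$ is optimal up to logarithmic factors. The main tool is an inequality that bounds the interface free energy of a planar Ising ferromagnet of bounded degree in terms of an electrical conductance and the $\ell^2$ norm of the supercritical part of its couplings.
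\end{abstract}

\section{Introduction}

Many problems of {\it Bayesian inference} have a two-dimensional geometry. The unknown bits sit on a planar network, and both the prior and the observations couple only nearby bits. Finding a posterior marginal then amounts to evaluating the partition function of a binary model on a planar graph. For an Ising model in zero field this is a Pfaffian \cite{Kas,Fis}. With fields the problem is NP-hard \cite{Bar}, and the general method, elimination along planar separators, takes time $e^{O(\sqrt N)}$.

Chertkov, Chernyak and Teodorescu \cite{CCT} connected these two situations through the Loop Series \cite{CC}, an exact expansion around Belief Propagation (BP). On a planar graph of degree three they summed its single-connected loops into one Pfaffian, and the remaining loops into exponentially many Pfaffians. Truncations of this series were tested numerically in \cite{GKC}. Two questions motivate \cite{CCT} and are left open there. When can a general planar model be approximated with a controlled error? How is the answer related to phase transitions? We address the worst-case form of both.

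Without planarity much is known. For antiferromagnetic two-spin systems, hardness begins at the uniqueness threshold of the regular tree \cite{Wei,SS}. Polynomial mixing at that threshold was proved for the hard-core and Ising models in \cite{CCYZ}. Critical windows for complexity were recently found for dense Ising models \cite{GSV} and for the hard-core model \cite{JLY}. These transitions are all of mean-field type.

For the planar hard-core model, the algorithm of \cite{GZ} and the hardness result of \cite{GJM} apply at activities that are far apart. On planar graphs, sufficiently strong exponential decay of correlations yields an approximation scheme \cite{YZ}. For Ising ferromagnets, exponential decay follows from a strict local condition on the Kac--Ward matrix \cite{Lis}, and it survives arbitrary fields by the inequality of Ding, Song and Sun \cite{DSS}; see also \cite{Sch}. These arguments stop short of the critical point. At that point, polynomial mixing was proved for the ferromagnet on the square lattice by Lubetzky and Sly \cite{LS}, using crossing estimates. The available crossing estimates \cite{CDH,Che,Mah} assume a regular lattice or geometric control of an embedding, and an inference problem supplies neither.

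\subsection{Brief Description of the Results}

We give one bound on the cost of inference that holds for all positive planar models of degree at most three, at all temperatures. The cost is a polynomial times the exponential of the $\ell^2$ norm of the supercritical part of the interactions. The algorithm is the ordinary Gibbs sampler. We also prove a lower bound, conditional on standard complexity assumptions, which matches the exponent up to logarithms. Together they show that the transition from easy to hard takes place in a window of width $N^{-1/2+o(1)}$. The exponent $\eps\sqrt N$ is the linear size of the system in units of the Ising correlation length $1/\eps$.

The model and the theorems are stated in Section \ref{ss:model}, and the standard facts we use are collected in Section \ref{ss:tools}. Section \ref{s:comp} compares a general model with a ferromagnet. Section \ref{s:int} proves the interface inequality, which is the main new ingredient. Section \ref{s:mix} deduces the upper bound, and Section \ref{s:hard} proves the lower bound. Open problems are listed in Section \ref{s:fut}. Appendix \ref{a:circ} contains a transformation of Boolean formulas into planar constraints.

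\subsection{Vertex-function Model and Main Theorems}
\label{ss:model}

Let $\mathcal G$ be a simple planar graph with $N\ge2$ vertices, all of degree at most three. Each edge $i$ carries a spin $\sigma_i=\pm1$, and each vertex $a$ carries a positive function $f_a$ of the incident spins. As in \cite{CCT},
\begin{equation}
p(\sigma)=Z^{-1}\prod_a f_a(\sigma).\label{model}
\end{equation}
Write $\sigma^i$ for $\sigma$ with spin $i$ reversed, and define
\[
\Lambda_a=\max_{\sigma,\ i\ne j}\frac{f_a(\sigma)f_a(\sigma^{ij})}{f_a(\sigma^i)f_a(\sigma^j)},\qquad
\Lambda_c=3+2\sqrt3,\qquad \eps_a=\max\Big(0,\ln\frac{\Lambda_a}{\Lambda_c}\Big),
\]
with $\Lambda_a=1$ at vertices of degree less than two. If
\[
\ln f_a={\rm const}+\sum h_i\sigma_i+\sum_{i<j}J_{ij}\sigma_i\sigma_j+K\sigma_1\sigma_2\sigma_3,
\]
then $\frac14\ln\Lambda_a=\max|J_{ij}|+|K|$. In particular, the fields $h_i$ are unrestricted. We write $\|\eps\|$ for the $\ell^2$ norm of the excesses.

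The Gibbs sampler repeatedly resamples a random spin given all the others. Its relaxation time $\trel$, measured in sweeps, is the least constant such that, for every function $\Phi$,
\[
\Var\,\Phi\le \trel\sum_i\mathbb E\,\Var(\Phi\mid\sigma_j,\ j\ne i).
\]

\begin{theorem}\label{t:up}
There is an absolute constant $C$ such that every model (\ref{model}) satisfies
\begin{equation}
\trel\le N^C e^{C\|\eps\|}.\label{main}
\end{equation}
The same bound holds after any set of spins has been fixed.
\end{theorem}

For rational input, $\ln(1/\min p)$ is polynomial in the input length. Hence (\ref{main}) and the reduction from counting to sampling \cite{JVV} give a randomized estimate of $Z$ with relative error $\delta$. The running time is $e^{C\|\eps\|}$ times a polynomial in $1/\delta$ and the input length.

The proof also covers spin glasses with spins on vertices. For $\Delta\ge3$ define $J_\Delta>0$ by
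\[
\cosh(2J_\Delta)\cos(\pi/\Delta)=1.
\]

\begin{theorem}\label{t:sg}
Let $p\propto\exp(\sum_{e=ij}J_e\sigma_i\sigma_j+\sum_ih_i\sigma_i)$, with arbitrary real $J_e$ and $h_i$, on a simple planar graph with $N\ge2$ vertices of degree at most $\Delta$. Then (\ref{main}) holds with $\eps_e=\max(0,|J_e|-J_\Delta)$ and $C=C(\Delta)$.
\end{theorem}

Since $J_4$ is Onsager's critical coupling, this contains the polynomial bound of \cite{LS}. Our lower bound is the following reduction.

\begin{theorem}\label{t:low}
Given a 3-CNF formula with $m\ge2$ clauses and a number $\eps$ with $1/\eps$ a positive integer, one can construct, in time polynomial in $m/\eps$, a number $Z^*$ and a model (\ref{model}) with
\[
\max_a\eps_a\le\eps,\qquad N\le C\eps^{-2}m^2\ln^C(2m/\eps),
\]
such that $Z\ge4Z^*$ if the formula is satisfiable and $Z\le Z^*/4$ otherwise. The constant $C$ is absolute.
\end{theorem}

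The randomized Exponential Time Hypothesis (ETH) says that, for some $c>0$, no bounded-error algorithm decides satisfiability of such formulas in time $O(2^{cm})$ \cite{IPZ}.

\begin{corollary}
Fix $\kappa>0$ and $\alpha\ge0$, and consider the models (\ref{model}) with all $\eps_a\le\kappa N^{-\alpha}$. If $\alpha\ge1/2$, then $Z$ has a fully polynomial randomized approximation scheme. If $\alpha<1/2$, then approximating $Z$ within a factor of two is NP-hard. Up to polynomial factors it can be done in randomized time $\exp O(N^{1/2-\alpha})$, and under the randomized ETH it cannot be done in time $\exp(N^{1/2-\alpha}/\ln^{C}N)$, for a suitable $C$.
\end{corollary}

\begin{proof}
The upper bounds follow from $\|\eps\|\le\kappa N^{1/2-\alpha}$. For the lower bounds, take a large constant $C'$ and the least $N\ge m$ with $N^{1/2-\alpha}\ge m\ln^{C'}N$. This $N$ is polynomial in $m$. Apply Theorem \ref{t:low} with $1/\eps=\lceil N^\alpha/\kappa\rceil$. For large $m$ the model has at most $N$ vertices, and we pad it with isolated ones. Any $C>C'$ works.
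\end{proof}

\subsection{Ferromagnets and Single-connected Loops}
\label{ss:tools}

A {\it ferromagnet} is a weight $e^H$ with $H=\sum J_{ij}\sigma_i\sigma_j+\sum h_i\sigma_i$ and $J,h\ge0$. By the Griffiths inequalities, the mean of any product of spins is nonnegative and nondecreasing in $J$ and $h$. To {\it tie} a set of spins is to condition them to be equal; this is a limit of increasing couplings. For $J\ge0$ and arbitrary real fields, the weight and all its marginals are log-supermodular, and increasing functions are positively correlated (FKG). See \cite{FV,KR} for these facts. In the same setting, FKG and \cite[Corollary 1.3]{DSS} give
\begin{equation}
0\le{\rm Cov}_h(\sigma_i,\sigma_j)\le\langle\sigma_i\sigma_j\rangle_{h=0}.\label{dss}
\end{equation}

Take a zero-field ferromagnet and two disjoint sets of spins. Let $Z_{+\pm}$ be the partition function with the first set fixed to $+1$ and the second to $\pm1$. The {\it interface free energy} is
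\[
I=\ln(Z_{++}/Z_{+-}).
\]
When each set is tied, their correlation is $\tanh(I/2)$. So $I$ increases with the couplings and with the two sets. Removing a coupling $J$ changes $I$ by at most $2J$.

The following factor functions play a special role. For $0<x_a<1$ and degree at most three,
\begin{equation}
1+x_a\sum_{i<j}\sigma_i\sigma_j=\frac12\sum_{\tau_a=\pm1}\ \prod_{i\ni a}(1+\sqrt{x_a}\,\tau_a\sigma_i).\label{star}
\end{equation}
For these functions zero messages solve the BP equations and only single-connected loops contribute, so they lie in the tractable class of \cite{CCT}. Summing over the edge spins leaves an Ising model in the $\tau_a$ with $\tanh J_{ab}=\sqrt{x_ax_b}$. At degree three, $\Lambda_a=(1+3x_a)/(1-x_a)$. The zero BP solution becomes unstable at $x=1/2$, or $\Lambda=5$. The larger value $\Lambda_c$ corresponds to $x=1/\sqrt3=\tanh J_3$, the critical point of the honeycomb lattice.

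Below, $c$ and $C$ denote positive constants that depend at most on $\Delta$ and may change from line to line.

\section{Comparison with a Ferromagnet}
\label{s:comp}

We first bound the influence of one set of spins on another. The argument adapts the mixture induction of \cite{DSS}, a short version of which appears in \cite{Sch}. Most of the additional work is due to the three-spin terms.

Call a pair of Hamiltonians $H^\pm$ {\it admissible with majorant $H^*$} if, up to constants, they are sums of terms of the following types.
\begin{enumerate}
\item The term $(h\pm t)\sigma_i$ in $H^\pm$, and $|t|\sigma_i$ in $H^*$.
\item The term $(J\pm t)\sigma_i\sigma_j$ in $H^\pm$, and $\beta\sigma_i\sigma_j+|t|(\sigma_i+\sigma_j)$ in $H^*$. Here $\beta\ge|J|+|t|$, and $\beta\ge\frac12\ln2$ if $t\ne0$.
\item On three spins, the term $\sum_{i<j}J_{ij}\sigma_i\sigma_j+K\sigma_1\sigma_2\sigma_3$ in both $H^\pm$, and $\beta\sum_{i<j}\sigma_i\sigma_j$ in $H^*$. Here $\beta\ge\max|J_{ij}|+|K|$ and $\beta\ge\frac12\ln2$.
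\end{enumerate}

Suppose we fix a spin $\sigma_k$ to arbitrary, possibly different, values in $H^+$ and $H^-$. The new pair is admissible, with a majorant whose coefficients are at most those of $H^*|_{\sigma_k=1}$. Indeed, a term of type 2 becomes one of type 1 with $|t|\le\beta$. A term of type 3 becomes two terms of type 1, with $|t|\le|J_{ik}|$ and $|t|\le|J_{jk}|$, and one term of type 2 with the same $\beta$ and $|t|\le|K|$. The resulting fields in the majorant are at most $\beta$.

\begin{lemma}\label{l:comp}
Let $p^\pm\propto e^{H^\pm}$ for an admissible pair, and let $B$ be a nonempty set of spins. The total variation distance between the marginals of $p^\pm$ on $B$ is at most $m_B(H^*)$, the mean of the common spin of $B$ in the ferromagnet $H^*$ with $B$ tied.
\end{lemma}

\begin{proof}
We prove this for all $B$ at once, by induction first on the number of spins and then on the number of terms with $t\ne0$. If there are none, then $p^+=p^-$. Otherwise take such a term, with support $S$. Write its varying part as $\pm t\chi$, where now $t>0$ and $\chi$ is plus or minus the product of the spins in $S$.

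For $|\lambda|\le t$, let $\nu^\pm$ be the laws obtained by replacing $\pm t\chi$ with $\lambda\chi$. They form an admissible pair with majorant
\[
H'=H^*-t\sigma_i\quad\mbox{(type 1)},\qquad
H'=H^*-t(\sigma_i+\sigma_j)-(t-|\lambda|)\sigma_i\sigma_j\quad\mbox{(type 2)}.
\]
Put $P_\pm=\nu^\pm(\chi=\pm1)$ and $a_\pm=e^{2(t\mp\lambda)}-1$. Then $p^\pm\propto\nu^\pm\,(1+a_\pm\one[\chi=\pm1])$. By continuity there is a $\lambda\in(-t,t)$ with $a_+P_+=a_-P_-=:\kappa$. For this $\lambda$,
\begin{equation}
p^\pm=\frac{\nu^\pm+\kappa\,\nu^\pm(\,\cdot\mid\chi=\pm1)}{1+\kappa}.\label{mixture}
\end{equation}

Let $\mathcal A$ be the event that all spins of $S$ equal $+1$. Let $\langle\cdot\rangle'$ refer to $H'$ with $B$ tied to a spin $\sigma_B$, and let $\pi=\langle\one_{\mathcal A}\rangle'$. By induction, the distance between $\nu^\pm$ on $B$ is at most $\langle\sigma_B\rangle'$. The conditional laws in (\ref{mixture}) are mixtures of laws with all of $S$ fixed. By induction and Griffiths, their distance on $B$ is at most $\langle\sigma_B\mid\mathcal A\rangle'$. (If $S$ meets $B$, this bound equals one.) So the distance between $p^\pm$ on $B$ is at most the mean of $\sigma_B$ for the weight
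\begin{equation}
e^{H'}\big(1+(\kappa/\pi)\one_{\mathcal A}\big),\qquad B\mbox{ tied}.\label{rew}
\end{equation}

We next estimate $\kappa/\pi$. In $H'$ without the tie, let $\pi_0$ be the probability of $\mathcal A$, and let $\rho$ be the probability that the spins of $S$ agree. Griffiths gives $\pi_0\le\pi$. The induction hypothesis for $\nu^\pm$, with target set $S$, gives $P_++P_--1\le2\pi_0/\rho-1$. Set $\omega=a_+a_-/(a_++a_-)$. Since $\kappa=(P_++P_-)\omega$, we get
\[
\kappa/\pi\le2\omega/\rho.
\]
Let $\theta=e^{2t}=\sqrt{(1+a_+)(1+a_-)}$. For type 1 we have $\rho=1$ and $2\omega\le\sqrt{a_+a_-}\le\theta-1$. Thus (\ref{rew}) adds to $H'$ a field of at most $t$, and Griffiths completes the step.

For type 2, put $y=e^{2|\lambda|}$ and $q=e^{-2(\beta-t)}\le\min(1,\theta/2)$. The coupling of $i$ and $j$ in $H'$ is at least $\beta-t+|\lambda|$, so $1/\rho\le1+q/y$. On the states $++,+-,-+,--$ of $S$, the ratio of $e^{H^*}$ to (\ref{rew}) is proportional to
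\[
\frac{\theta^2}{y(1+\kappa/\pi)},\quad1,\quad1,\quad\frac1y .
\]
The weight (\ref{rew}) is ferromagnetic, so FKG completes the step if this ratio is increasing. For that it suffices to show
\begin{equation}
y+2(y+q)\omega\le\theta^2.\label{alg}
\end{equation}

Let $a=\min a_\pm$, $\Sigma=a_++a_-$ and $\ell=|a_+-a_-|/\Sigma$. Then
\[
\omega=\tfrac14\Sigma(1-\ell^2)\le a,\qquad \theta^2=1+\Sigma(1+\omega),\qquad y-1\le\frac{\ell\,\Sigma}{2(1+a)}.
\]
Since $1+2\omega\le(1+a)(1+\omega)$, we have $(y-1)(1+2\omega)\le\ell\Sigma(1+\omega)/2$. Hence (\ref{alg}) follows from
\[
\tfrac12(1+q)(1-\ell^2)\le(1-\ell/2)(1+\omega).
\]
For $\ell\ge1/2$ this is clear from $q\le1$. For $\ell<1/2$ it follows from the three inequalities $1-\ell^2\le\frac98(1-\ell/2)$, $\ \omega\ge\frac3{16}\Sigma\ge\frac38(\theta-1)$, and $\frac9{16}(1+\theta/2)\le1+\frac38(\theta-1)$.
\end{proof}

Now start from a single model, so that $H^+=H^-$ and $H^*$ has no fields. Fix the spins of a set $A$, disjoint from $B$, in two ways $\xi$ and $\xi'$. The lemma gives
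\begin{equation}
\big\|\,p(\sigma|_B\in\cdot\mid\xi)-p(\sigma|_B\in\cdot\mid\xi')\,\big\|_{\rm TV}\le\tanh(I/2),\label{tv}
\end{equation}
where $I$ is the interface free energy of $H^*$ between $A$ and $B$.

\section{Interface Free Energy on a Planar Graph}
\label{s:int}

For a function $\varphi$ on vertices let $\mathcal D(\varphi)=\sum_{e=vv'}(\varphi_v-\varphi_{v'})^2$. The effective conductance $\mathcal C$ between two vertices $o_0,o_1$ is the minimum of $\mathcal D(\varphi)$ subject to $\varphi_{o_0}=0$ and $\varphi_{o_1}=1$.

\begin{theorem}\label{t:int}
Let $\mathcal H$ be a finite planar multigraph without loops, in which all vertices except two terminals $o_0,o_1$ have degree at most $\Delta$. Consider a zero-field ferromagnet on $\mathcal H$ with $J_e\le J_\Delta+\eps_e$, where $\eps_e\ge0$. Its interface free energy between the terminals satisfies
\begin{equation}
I\le C\big(\mathcal C+\sqrt{\mathcal C}\,\|\eps\|\big).\label{stiff}
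\end{equation}
\end{theorem}

The proof has three steps:
\begin{itemize}
\item[A)] construct, from fermion correlations, a nonnegative and nearly superharmonic function $u$;
\item[B)] bound the energy of $\ln u$, which proves (\ref{stiff}) when the terminals share a face;
\item[C)] pass to arbitrary terminals through branched covers.
\end{itemize}

\subsection{Fermion Variables}

The function $u$ is Smirnov's primitive of the squared fermion \cite{Smi,CS}. We use its expression through the disorder variables of Kadanoff and Ceva \cite{KC}, as in \cite{CCK,Che}. Its local properties are known in this literature, and we derive the ones we need.

Take a connected plane multigraph with couplings $J_e>0$, a vertex $o$ and a face $F_0$. Loops are allowed only at $o$. Let $\gamma$ be a dual walk from $F_0$ to a face $F$, and let $v$ be a vertex of $F$. Define
\[
X_\gamma(v)=\Big\langle\sigma_v\sigma_o\prod_{e=ij}e^{-2J_e\sigma_i\sigma_j}\Big\rangle,
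\]
where the product is over the edges that $\gamma$ crosses an odd number of times. Two walks with the same ends differ, modulo two, by an edge cut. Reversing the spins on one side of the cut shows that the two values agree up to sign. The sign is negative exactly when the cut separates $v$ from $o$. Hence the square $X(v,F)^2$ does not depend on $\gamma$.

Extend $\gamma$ across an edge $e=vv'$ to a walk $\gamma'$ ending at $F'$. Expanding the additional exponential gives
\begin{equation}
X_{\gamma'}(v)=\cosh(2J_e)X_\gamma(v)\mp\sinh(2J_e)X_\gamma(v').\label{prop}
\end{equation}
The same identity holds, with the same sign, when $v$ and $v'$ are exchanged. It follows that $X(v,F)^2-X(v',F)^2=X(v,F')^2-X(v',F')^2$. The quadrilaterals $vFv'F'$ tile the sphere. So there is a function $u$ on vertices and faces with
\begin{equation}
u(F)-u(v)=X(v,F)^2\quad(v\in F),\qquad u(o)=0.\label{udef}
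\end{equation}

Let $v\ne o$ have edges to $v_1,\dots,v_d$ in cyclic order, with couplings $J_{(1)},\dots,J_{(d)}$. Extending a walk once around $v$ produces values $X_1,\dots,X_{d+1}$ of $X_\gamma(v)$, with $X_{d+1}=-X_1$. By (\ref{prop}) and (\ref{udef}),
\begin{equation}
u(v_i)-u(v)=\frac{2\cosh(2J_{(i)})X_iX_{i+1}-X_i^2-X_{i+1}^2}{\sinh^2(2J_{(i)})}.\label{grad}
\end{equation}
Put $Q_v=\sum_{i=1}^dX_i^2$. The antiperiodic Fourier modes have frequencies $(2k+1)\pi/d$, so
\begin{equation}
\sum_{i=1}^dX_iX_{i+1}\le\cos(\pi/d)\,Q_v.\label{anti}
\end{equation}

Suppose that all the right-hand sides in (\ref{grad}) are nonnegative. Then for each $i$ either $X_iX_{i+1}>0$ or $X_i=X_{i+1}=0$. Antiperiodicity forces all $X_i$ to vanish. Thus a minimum of $u$ at a vertex $v\ne o$ spreads to all neighbors of $v$, and
\begin{equation}
u\ge0\quad\mbox{on all vertices and faces}.\label{pos}
\end{equation}

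We record a decay estimate of the type proved in \cite{Lis}, with the explicit rate needed in Section \ref{s:hard}.

\begin{lemma}\label{l:dec}
On a planar multigraph of degree at most six, let all couplings equal $J\ge1/10$, where $\cosh(2J)\cos(\pi/6)\le1-\zeta$ and $\zeta>0$. Then in zero field $\langle\sigma_v\sigma_o\rangle\le C\zeta^{-1/2}e^{-c\zeta\,{\rm dist}(v,o)}$.
\end{lemma}

\begin{proof}
We may assume that the graph is connected and loopless and that $v\ne o$. Choose $F_0$ incident to $v$, so that $Q_v\ge\langle\sigma_v\sigma_o\rangle^2$. By (\ref{grad}) and (\ref{anti}), every $z\ne o$ satisfies $\sum_i(u(z)-u(z_i))\ge c\zeta Q_z$.

Sum this over the vertices at distance at least $\ell\ge1$ from $o$, and let $S_\ell$ be the sum of their $Q_z$. Only edges to distance $\ell-1$ survive on the left. Hence $c\zeta S_\ell\le C(S_\ell-S_{\ell+1})$, so $S_{\ell+1}\le(1-c\zeta)S_\ell$.

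For $\ell=1$ each surviving edge $zo$ contributes $u(z)\le u(F)=X(o,F)^2$, where $F$ is a face at that edge. This is at most one, because reversing couplings cannot increase a ferromagnetic partition function. So $S_1\le C/\zeta$, and the claim follows.
\end{proof}

\subsection{Terminals on a Common Face}

By Griffiths we may take $J_e=J_\Delta+\eps_e$. If the terminals lie in different components then $I=0$, so we may assume that $\mathcal H$ is connected.

Merge the terminals into one vertex $o$ through their common face. This face splits into two faces $F_0$ and $F_1$. In $\mathcal H$ their boundaries are walks from $o_0$ to $o_1$, while all other faces are bounded by closed walks. So every edge cut separating $o_0$ from $o_1$, viewed in the dual graph, has odd degree exactly at $F_0$ and $F_1$. It therefore contains a dual path between them. Reversing the couplings on such a path has the same effect as reversing one terminal. Consequently
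\begin{equation}
u(F_0)=1,\qquad u(F_1)=e^{-2I}.\label{ends}
\end{equation}

Let $e=vv'$ lie between faces $F$ and $F'$. By (\ref{pos}), the numbers $u(v)$, $X(v,F)^2$ and $X(v',F)^2$ are all at most $u(F)$. Then (\ref{prop}) gives $u(F')\le(1+e^{4J_e})u(F)$. Thus $u$ is positive on faces, and
\begin{equation}
G_e:=|\ln u(F)-\ln u(F')|\le C(1+\eps_e).\label{harn}
\end{equation}

Call a vertex $v\ne o$ {\it good} if $\eps_v:=\max_{e\ni v}\eps_e\le1$, and {\it bad} otherwise. There are at most $2\|\eps\|^2$ bad vertices. At a good vertex,
\begin{equation}
|u(v_i)-u(v)|\le CQ_v,\qquad
\max_i\big(u(v)-u(v_i)\big)\ge cQ_v,\qquad
\sum_i\big(u(v_i)-u(v)\big)\le C\eps_vQ_v.\label{three}
\end{equation}
The first bound is immediate from (\ref{grad}). For the second, we saw that the maximum is positive whenever $Q_v=1$, and we use compactness in $X$ and in the couplings. The third follows from (\ref{anti}) and the definition of $J_\Delta$ when $\eps_v=0$. In general it follows because the coefficients in (\ref{grad}) are Lipschitz in the couplings.

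By (\ref{pos}) and the second bound, $Q_v\le Cu(v)$. The faces at $v$ have values in $[u(v),u(v)+Q_v]$, so $u(v)>0$. Therefore
\begin{equation}
G_e\le Y_v:=Q_v/u(v)\le C\qquad(v\mbox{ good},\ e\ni v).\label{GY}
\end{equation}

\begin{lemma}\label{l:cac}
Let $\eta$ be a function on vertices with $0\le\eta\le1$ and $\eta_o=0$. Then
\[
\sum_v\sum_{e\ni v}\eta_v^2G_e^2\le C\big(\mathcal D(\eta)+\|\eps\|^2\big).
\]
\end{lemma}

\begin{proof}
For good $v$ put $r_{vv'}=u(v')/u(v)-1\in[-1,C]$. Multiply the third bound in (\ref{three}) by $\eta_v^2/u(v)$ and sum over good $v$:
\begin{equation}
\sum_{v\ \rm good}\ \sum_{e=vv'}\eta_v^2r_{vv'}\le C\sum_{v\ \rm good}\eta_v^2\eps_vY_v.\label{test}
\end{equation}
If both ends of an edge are good, then $g=\ln(u(v')/u(v))$ is bounded. The edge contributes to the left side
\[
(\eta_v^2+\eta_{v'}^2)(\cosh g-1)+(\eta_v^2-\eta_{v'}^2)\sinh g
\ \ge\ c\,(\eta_v^2r_{vv'}^2+\eta_{v'}^2r_{v'v}^2)-C(\eta_v-\eta_{v'})^2 .
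\]
If only $v$ is good, the contribution is at least $c\,\eta_v^2r_{vv'}^2-C\eta_v^2$. These last errors sum to at most $C\mathcal D(\eta)$ over edges with $v'=o$, and to at most $C\|\eps\|^2$ over edges with $v'$ bad.

By (\ref{three}), $\sum_{e=vv'}r_{vv'}^2\ge cY_v^2$. Thus (\ref{test}) yields
\[
c\sum_{v\ \rm good}\eta_v^2Y_v^2\le C\mathcal D(\eta)+C\|\eps\|^2+C\|\eps\|\Big(\sum_{v\ \rm good}\eta_v^2Y_v^2\Big)^{1/2}.
\]
Solving this inequality and using (\ref{GY}) bounds the contribution of good vertices. Bad vertices contribute at most $C\|\eps\|^2$ by (\ref{harn}).
\end{proof}

Let $\varphi$, with values in $[0,1]$, attain the conductance $\mathcal C$. Put $\eta=\min(\varphi,1-\varphi)$, which vanishes at both terminals and has $\mathcal D(\eta)\le\mathcal C$. Write $d_e=|\varphi_v-\varphi_{v'}|\le1$ for $e=vv'$.

For each level in $[1/3,2/3]$, the edges on which $\varphi$ crosses that level form a cut separating the terminals. By (\ref{ends}), their values $G_e$ sum to at least $2I$. Each such edge satisfies $\eta_v+d_e\ge1/3$. Averaging over the level gives
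\[
2I\le9\sum_{e=vv'}d_e(\eta_v+d_e)G_e
\le C\sqrt{\mathcal C}\,\big(\mathcal C+\|\eps\|^2\big)^{1/2}+C\sum_ed_e^2(1+\eps_e).
\]
Here we used Cauchy--Schwarz, Lemma \ref{l:cac} and (\ref{harn}). Since $\sum d_e^2\eps_e\le\sqrt{\mathcal C}\|\eps\|$, this proves (\ref{stiff}) for terminals on a common face.

\subsection{Branched Covers}

A {\it branched double cover} of $\mathcal H$ is obtained from a two-sheeted graph cover by identifying the two copies of each terminal.

\begin{lemma}\label{l:cov}
For a zero-field ferromagnet, every branched double cover $\widetilde{\mathcal H}$ has $I(\widetilde{\mathcal H})\ge2I(\mathcal H)$.
\end{lemma}

\begin{proof}
We use the duplicate-variable method of \cite{Gin,EM}. Let $p_v$ and $q_v$ be the half-sum and half-difference of the two spins above $v$. Then $p_v^2+q_v^2=1$, and $q=0$ at the terminals. The Hamiltonian of the cover is $\sum2J_e(p_vp_{v'}\pm q_vq_{v'})$, with the minus sign on the edges that change sheets.

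Let $\bar p,\bar q$ describe an independent copy of the trivial cover, whose interface free energy is $2I(\mathcal H)$. We must show that $p_{o_0}p_{o_1}-\bar p_{o_0}\bar p_{o_1}$ has nonnegative mean. This observable and the joint Hamiltonian are polynomials with nonnegative coefficients in the variables $p_v\pm\bar p_v$ and $\bar q_v\pm q_v$. After expanding the exponential, it suffices to check that at a single site the uniform average of
\[
(p+\bar p)^{k_1}(p-\bar p)^{k_2}(\bar q+q)^{k_3}(\bar q-q)^{k_4}
\]
is nonnegative. Reversing $(p,\bar p)$, reversing $(q,\bar q)$ and exchanging the copies show that it vanishes unless all $k_i$ have the same parity. In that case the monomial is a square, or a square times $(p^2-\bar p^2)(\bar q^2-q^2)=(p^2-\bar p^2)^2$.
\end{proof}

To finish the proof of Theorem \ref{t:int}, lift $\mathcal H$ to the $k$-fold cyclic cover of the sphere branched at $o_0$ and $o_1$. This cover is again a sphere, so the lifted graph $\mathcal H_k$ is planar. Its nonterminal degrees are unchanged, its conductance is at most $k\mathcal C$, and its excess has norm $\sqrt k\|\eps\|$. Since $\mathcal H_{2k}$ is a branched double cover of $\mathcal H_k$, Lemma \ref{l:cov} gives $I(\mathcal H_k)\ge kI(\mathcal H)$ when $k$ is a power of two.

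Fix an arc from $o_0$ to $o_1$ that avoids the other vertices and crosses edges finitely often. Delete from $\mathcal H_k$ the edges that cross one lift of this arc. The terminals now share a face, and $I$ has changed by an amount bounded independently of $k$. Hence
\[
kI(\mathcal H)\le O(1)+Ck\big(\mathcal C+\sqrt{\mathcal C}\|\eps\|\big).
\]
Dividing by $k$ and letting $k\to\infty$ proves the theorem. \qed

\section{Relaxation of the Gibbs Sampler}
\label{s:mix}

We prove Theorems \ref{t:up} and \ref{t:sg} together, with $\Delta=3$ for the former. The recursion over two overlapping blocks is standard \cite{Mar,LS}. The blocks come from the circle-packing proof of the planar separator theorem \cite{MTTV,HP}.

Let $n$ be the number of spins. Give spin $i$ the weight
\[
w_i=\frac{1+\|\eps\|^2}{n}+\sum_{\mbox{\scriptsize factors containing }i}(\mbox{excess of the factor})^2 .
\]
The total weight is at most $4(1+\|\eps\|^2)$, and each spin has at least a fraction $1/(4n)$ of it. For a set $U$ of spins, let $t(U)$ be the largest relaxation time on $U$ over all values of the spins outside $U$.

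Fix these outside values. For the spin glass, let $\mathcal G_U$ be the graph induced on $U$, and take the majorant with couplings $|J_e|$. For the model (\ref{model}), let $\mathcal G_U$ be the graph formed by the edges in $U$. Fixing spins does not increase cross-ratios, so we may take the majorant with $\beta_a=\frac14(\ln\Lambda_c+\eps_a)>\frac12\ln2$.

\begin{lemma}\label{l:sep}
Suppose every spin of $U$ has weight less than $w(U)/100$. Then there are disjoint $U_0,U_1\subset U$, each of weight at least $w(U)/100$, between which the majorant has $I\le C(1+\sqrt{w(U)})$.
\end{lemma}

\begin{proof}
By Koebe's theorem, $\mathcal G_U$ is the tangency graph of closed disks $D_v$ with disjoint interiors. Mark each spin by a point: the center of its disk for the spin glass, and the tangency point of its edge for (\ref{model}).

Take a smallest closed disk containing marks of weight at least $w(U)/100$. Its radius is positive, and we normalize it to be $|z|\le1$. The region $|z|\le3$ is covered by 36 unit squares, each contained in a disk of radius less than one. So this region has weight less than $0.36\,w(U)$. Let $U_0$ be the spins marked in $|z|\le1$, and let $U_1$ be those marked in $|z|>3$.

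Put $\psi(z)=\min(1,\max(0,|z|-2))$, and let $\ell_v$ be the length of the interval $\psi(D_v)$. The disk $D_v$ contains a disk of diameter $\ell_v$ lying in $2\le|z|\le3$. Comparing areas gives $\sum\ell_v^2\le20$.

Let $A_0$ be the vertices whose disks meet $|z|<2$, and let $A_1$ be those whose disks meet $|z|>3$. At most 20 vertices belong to both. Discard them, and remove the terms of the majorant at these vertices. This changes $I$ by at most $C(1+\sqrt{w(U)})$.

Now merge $A_0$ into a terminal $o_0$ and $A_1$ into a terminal $o_1$, dropping loops. The graph remains planar. Indeed, $o_0$ is represented by the union of $\{|z|<2\}$ with the open disks of $A_0$, and $o_1$ is represented similarly. These two regions are connected, and are disjoint from each other and from all remaining open disks. Choose $\varphi_v\in\psi(D_v)$, equal to $0$ on $A_0$ and to $1$ on $A_1$. Then
\[
\mathcal C\le\sum_{e=vv'}(\ell_v+\ell_{v'})^2\le40\Delta .
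\]
For the spin glass, Griffiths and Theorem \ref{t:int} now give the claim.

For (\ref{model}), replace the majorant term at $a$ by the function (\ref{star}) with $x_a=(e^{4\beta_a}-1)/(e^{4\beta_a}+3)$. Up to a constant, this leaves a three-spin term unchanged, and it increases a two-spin coupling. Introduce the spins $\tau_a$. Tie those of $A_0$ to $U_0$ and those of $A_1$ to $U_1$, which increases $I$. Every remaining endpoint of an edge in $U_j$ lies in $A_j$, so these edges now contribute constants. Summing over the other edge spins gives the Ising model on the merged graph, with
\[
J_{ab}\le\max_{v\in\{a,b\}}\frac12\ln\frac{\Lambda_ce^{\eps_v}+1}{2}\le J_3+\frac12\max(\eps_a,\eps_b).
\]
Here we used $e^{2J_3}=2+\sqrt3=(\Lambda_c+1)/2$. Theorem \ref{t:int} again gives the claim.
\end{proof}

For disjoint nonempty $U_0,U_1\subset U$, let $\Pi_j$ be conditional expectation given the spins in $U_j$, acting on functions of mean zero. The number $\|\Pi_1\Pi_0\|^2$ is an eigenvalue of $\Pi_0\Pi_1$ on functions of the spins in $U_0$. By (\ref{tv}), this operator contracts oscillations by a factor $\vartheta=\tanh(I/2)$. Therefore $\|\Pi_0+\Pi_1\|\le1+\|\Pi_1\Pi_0\|\le1+\sqrt\vartheta$, which means that
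\[
(1-\sqrt\vartheta)\Var\,\Phi\le\mathbb E\,\Var(\Phi\mid\sigma|_{U_0})+\mathbb E\,\Var(\Phi\mid\sigma|_{U_1}).
\]
Since $1-\sqrt\vartheta\ge1/(1+e^I)$, we obtain
\begin{equation}
t(U)\le(1+e^I)\big(t(U\setminus U_0)+t(U\setminus U_1)\big).\label{rec}
\end{equation}

A single spin has $t=1$. If $|U|\ge2$ and some spin $i$ has weight at least $w(U)/100$, apply (\ref{rec}) with $U_0=\{i\}$ and $U_1=U\setminus\{i\}$. Removing the couplings at $i$ shows that $I\le C(1+\sqrt{w(U)})$. If there is no such spin, use the sets of Lemma \ref{l:sep}. In both cases
\[
t(U)\le e^{C(1+\sqrt{w(U)})}\max\big\{1,\ t(U'):\ U'\subset U,\ w(U')\le0.99\,w(U)\big\}.
\]
The recursion ends after $O(\ln 4n)$ steps. The terms $\sqrt{w(U)}$ decrease geometrically, so they sum to $O(1+\|\eps\|)$. This gives (\ref{main}) for every $U$, and proves Theorems \ref{t:up} and \ref{t:sg}. \qed

\section{Intractable Problems near the Critical Point}
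\label{s:hard}

To prove Theorem \ref{t:low}, we let a piece of the honeycomb lattice of linear size about $1/\eps$ act as one logical spin. The logical system is frustrated throughout, so its partition function is exponentially smaller than that of the corresponding ferromagnet. All errors must therefore be controlled multiplicatively.

A {\it planar constraint system} consists of spins $s_i=\pm1$ and a list of constraints of the forms $s_i=\pm s_j$ and $s_i=\pm1$. Repetitions are allowed, and the binary constraints must form a planar multigraph. Let $E(s)$ be the number of violated constraints. Appendix \ref{a:circ} proves the following.

\begin{lemma}\label{l:circ}
From a 3-CNF formula with $m$ clauses, $m$ large, one can compute in polynomial time an integer $E_0$ and a planar constraint system with $n$ constraints, where $m\le n\le m^2\ln^Cm$. Each spin occurs in at least one and at most $d_0$ constraints, with $d_0$ an absolute constant. For all $0<R\le n^{-2}$, the sum $\sum_sR^{E(s)-E_0}$ is at least $1$ if the formula is satisfiable, and at most $1/100$ otherwise.
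\end{lemma}

We may assume that $m$ is large, by repeating clauses. Choose a rational $\sqrt x$, of bit length $O(\ln(2/\eps))$, such that $\Lambda=(1+3x)/(1-x)$ satisfies $\eps/2\le\ln(\Lambda/\Lambda_c)\le\eps$. Set
\[
\delta=n^{-2d_0-2},\qquad W=\lceil C_1\eps^{-1}\ln(n/\eps)\rceil,\qquad L=C_2W.
\]
The integer constant $C_2$ is chosen large first, and then $C_1$.

We draw the honeycomb lattice on $\mathbb Z^2$, with all vertical edges and with a horizontal edge from $(i,j)$ to $(i+1,j)$ when $i+j$ is even. Every lattice vertex that we use carries the function (\ref{star}) with parameter $x$. A vertex of degree two is realized as one of degree three whose extra edge ends in a leaf with a constant factor. This keeps all cross-ratios at most $\Lambda$. We ignore these extra edges from now on.

Expanding (\ref{star}) gives a sum over disjoint loops, together with paths ending at the boundary, with weight $x$ per edge. These are the domain walls of an Ising model on the faces, with $e^{-2J^*}=x$. Here $J^*\ge1/10$ and $\cosh(2J^*)\cos(\pi/6)\le1-c\eps$.

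Consider the partition function of any set of faces with at most six sides, with all other face spins fixed. Suppose we change the fields by $O(1)$ on two subsets $S_1,S_2$ at distance $D$. Integrating (\ref{dss}) and using Lemma \ref{l:dec}, we find that the mixed second difference of its logarithm has absolute value at most
\begin{equation}
C\,|S_1|\,|S_2|\,\eps^{-1/2}e^{-c\eps D}.\label{mixed}
\end{equation}

\subsection{Transfer Matrix of a Strip}

Take the strip with rows $1,\dots,2W+1$. A {\it port} is the set of $W$ horizontal edges between an even column and the next column. Let $\mathsf T(\sigma,\sigma')$ be the transfer matrix between the spins of consecutive ports. Its entries are positive. It is symmetric and positive semidefinite, because the two columns between the ports are mirror images. In this subsection we normalize its largest eigenvalue to one.

The matrix $\mathsf T$ commutes with reversal of all spins, so it preserves the even and odd sectors. Use the basis of characters $\prod_{i\in\xi}\sigma_i$. The entry of $\mathsf T^\ell$ between $\xi$ and $\xi'$ of equal parity is positive. Up to factors depending on $\xi$ or $\xi'$ alone, it is a partition function of face spins. The parity fixes the spins above and below the strip, while $\xi$ and $\xi'$ fix those at its two ends.

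By (\ref{mixed}), $\mathsf T^\ell$ has rank one in each sector, up to a relative entrywise error $O_{W,\eps}(e^{-c\eps\ell})$. Let $v_0$ and $v_1$ be the unit Perron vectors of the even and odd sectors. Letting $\ell\to\infty$ shows that all other eigenvalues are at most $e^{-c\eps}$.

Both vectors have nonnegative coefficients in the character basis. By uniqueness, both are invariant under reflecting the strip upside down. The vector $v_0$ is also the Perron vector in the spin basis, so $v_0(\sigma)>0$. Let $\mathsf P$ be the orthogonal projection onto the span of $v_0$ and $v_1$.

\begin{lemma}\label{l:rank}
For all spin configurations $\sigma,\sigma'$ on a port,
\[
\big|(\mathsf T^{2L}-\mathsf T^L\mathsf P\mathsf T^L)(\sigma,\sigma')\big|\le\delta\,\mathsf T^{2L}(\sigma,\sigma').
\]
\end{lemma}

\begin{proof}
Let $I=\ln[\mathsf T^W(+,+)/\mathsf T^W(+,-)]$. Tying the first and last columns of $\tau$ spins to the adjacent ports increases $I$. The resulting graph has conductance $O(1)$ and $O(W^2)$ edges of excess $O(\eps)$. So Theorem \ref{t:int} gives $I\le C\eps W$.

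By log-supermodularity, for each $\sigma'$ the function $\sigma\mapsto\ln[\mathsf T^W(\sigma,\sigma')/\mathsf T^W(\sigma,-)]$ is increasing, with oscillation at most $2I$. Hence
\[
\mathsf T^W(\sigma,\sigma')\mathsf T^W(\varsigma,\varsigma')\le e^{4I}\,\mathsf T^W(\sigma,\varsigma')\mathsf T^W(\varsigma,\sigma'),
\]
and the reverse inequality holds with $e^{-4I}$. Sum against $v_0(\varsigma)v_0(\varsigma')$, and then apply further powers of $\mathsf T$. This gives
\[
e^{-4I}\le\frac{\mathsf T^\ell(\sigma,\sigma')}{v_0(\sigma)v_0(\sigma')}\le e^{4I}\qquad(\ell\ge W).
\]
By the spectral decomposition and Cauchy--Schwarz, the difference in the lemma is at most
\[
e^{-c\eps(2L-W)}\sqrt{\mathsf T^W(\sigma,\sigma)\,\mathsf T^W(\sigma',\sigma')}\le e^{8I-c\eps(2L-W)}\,\mathsf T^{2L}(\sigma,\sigma').
\]
For large $C_2$ the prefactor is at most $e^{-\eps W}$, which is at most $\delta$ for large $C_1$.
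\end{proof}

\subsection{Junctions, Pins and Necks}

We use three kinds of gadgets.
\begin{itemize}
\item A {\it junction} with $d\le d_0$ ports is the lattice rectangle with columns $1,\dots,2W$ and rows $1,\dots,4dW+1$. For $0\le j<d$, port $j$ leaves its right side in rows $4jW+2,4jW+4,\dots,4jW+2W$.
\item A {\it pin} has one port, each edge of which ends in a leaf with factor $1+\sqrt x\,\sigma$. Equivalently, these edges end at a spin $\tau$ fixed to $+1$.
\item A {\it neck} of width $k$ and sign $\pm$ has two ports. It imposes $\sigma_i'=\pm\sigma_i$ on the first $k$ edges. The other edges are cut, and end in leaves with constant factors. The sign is absorbed into the adjacent factor functions, which does not affect their cross-ratios.
\end{itemize}
Each gadget also includes a strip $\mathsf T^L$ at each of its ports. We regard it as a tensor $g$ in the spins at the outer ends of these strips.

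When gadgets are joined port to port, every connection contains $\mathsf T^{2L}$. All weights are nonnegative. So by Lemma \ref{l:rank}, inserting $\mathsf P$ in the connections changes the partition function by a factor $1+O(\delta)$ per connection. After this insertion, only the restriction $\hat g$ of each gadget to the span of $v_0,v_1$ matters. We express it in the basis $e_s=(v_0+sv_1)/\sqrt2$, $s=\pm1$.

\begin{lemma}\label{l:gad}
With $\|g\|$ the Euclidean norm, a junction and a pin satisfy, respectively,
\[
\hat g(s_1,\dots,s_d)=\frac{\|g\|}{\sqrt2}\big(\one[s_1=\dots=s_d]+O(\delta)\big),\qquad
\hat g(s)=\|g\|\big(\one[s=1]+O(\delta)\big).
\]
\end{lemma}

\begin{proof}
Let $g_\pi$ be the component of $g$ with parities $\pi\in\{0,1\}^d$ at the ports. For a junction the allowed $\pi$ are those of even sum. For a pin both parities are allowed.

Join $g$ to its mirror image at all ports. In the case of a pin, also merge all the fixed spins into one vertex. The resulting plane graph has $d$ large faces for a junction and two for a pin. All other faces have at most six sides, and distinct large faces are at dual distance at least $cW$. Up to a common constant, $\|g_\pi\|^2$ is the partition function of the face spins with the large faces fixed according to $\pi$.

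By (\ref{mixed}), the mixed differences of its logarithm in any two large faces are at most $CL^2\eps^{-1/2}e^{-c\eps W}\le\delta$. This logarithm is also invariant under reversing all the large faces. Hence its first differences are $O(\delta)$, and the allowed $\|g_\pi\|^2$ agree up to factors $1+O(\delta)$.

Let $b_\pi=\langle g,v_{\pi_1}\otimes\dots\otimes v_{\pi_d}\rangle$. Positivity in the character basis gives $0\le b_\pi\le\|g_\pi\|$. Lemma \ref{l:rank}, applied to the doubled gadget, gives $\sum b_\pi^2=(1+O(\delta))\|g\|^2$. So $b_\pi=(1+O(\delta))\|g_\pi\|$ for every allowed $\pi$. Changing to the basis $e_s$ proves the lemma.
\end{proof}

A neck of sign $+$ preserves parity and is nonnegative in the character basis. Its restriction therefore equals $\gamma$ when $s=s'$ and $\gamma r$ when $s\ne s'$, for some $\gamma>0$ and $|r|\le1$. For sign $-$ the two values are exchanged.

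Let $Z_k^\pm$ be the partition function of a neck of width $k$ placed between two pins, and put $R_k=Z_k^-/Z_k^+$. Lemmas \ref{l:rank} and \ref{l:gad} give
\begin{equation}
Z_k^+=\gamma\,\|g_{\rm pin}\|^2(1+O(\delta)),\qquad R_k=r+O(\delta).\label{neck}
\end{equation}
Clearly $R_0=1$. For $k=W$ the network is a strip with two pinned ends. Its even and odd sectors agree up to a factor $1+O(\delta)$, exactly as in the proof of Lemma \ref{l:gad}. So $R_W=O(\delta)$. Finally, increasing $k$ by one adds one bounded coupling between $\tau$ spins, so $R_{k+1}\ge cR_k$. Thus there is a width $k$ for which
\[
R:=R_k\in[cn^{-2},n^{-2}].
\]
The numbers $Z_k^\pm$ and $\|g\|^2$ are, up to explicit constants, zero-field planar Ising partition functions. We compute them exactly as Pfaffians \cite{Kas,Fis}, and so find such a $k$ in polynomial time.

\subsection{Assembling the Network}

Take the constraint system of Lemma \ref{l:circ}. Use a junction for each spin. For each constraint use a neck of width $k$ with the sign of that constraint. If the constraint is unary, close the other end of its neck with a pin. The result is a model (\ref{model}) with $O(nWL)$ vertices, which is the size claimed in Theorem \ref{t:low}.

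Insert $\mathsf P$ in every connection, and expand the junctions and pins by Lemma \ref{l:gad}. The leading terms give a product of normalizations times $\sum_sr^{E(s)}$. Consider a term in which $j$ specified junctions or pins contribute their errors $O(\delta)$. Resetting all their port variables to $+1$ gives a configuration of the leading sum. This changes the product of neck weights by a factor of at most $r^{-d_0j}$, and each configuration has at most $2^{d_0j}$ preimages. The total relative error is therefore at most
\[
(1+C\delta r^{-d_0})^{O(n)}-1=O(1/n).
\]
By (\ref{neck}), replacing $r$ with $R$ costs another factor $1+O(1/n)$. Thus
\[
Z=(1+O(1/n))\,\Gamma\sum_sR^{E(s)},
\]
where $\Gamma$ is computed from the norms $\|g\|$ and from $Z_k^+$. Let $Z^*$ be a rational number within one percent of $\Gamma R^{E_0}/10$. Lemma \ref{l:circ} now proves Theorem \ref{t:low}. \qed

\section{Future Challenges}
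\label{s:fut}

Several questions remain.
\begin{itemize}
\item The upper and lower bounds differ by powers of $\ln N$ in the exponent, and we have not optimized the constant in (\ref{main}). The true worst-case relaxation exponent at $\Lambda_c$ is unknown to us.

\item Our algorithm is randomized. It would be valuable to obtain the same cost by a deterministic re-summation of the Pfaffian series of \cite{CCT}.

\item The partition function is gauge invariant, but $\|\eps\|$ is not. Theorem \ref{t:up} can be used to estimate $Z$ in any gauge in which the factors are positive. One may ask how to find the best such gauge, and whether BP helps in the search.

\item The instances of Section \ref{s:hard} are equivalent to spin glasses of degree three with fields. We prove no lower bound to accompany Theorem \ref{t:sg} for $\Delta>3$. For large $\Delta$ the value $J_\Delta$ is far below the critical couplings found in \cite{Sch}, so a stronger interface inequality should hold there.

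\item Theorem \ref{t:int} relies on fermions and on the planarity of branched covers. Extensions to $q$-ary variables, or to graphs excluding a fixed minor, would need a substitute for one of these.
\end{itemize}

\appendix
\section{From Formulas to Planar Constraints}
\label{a:circ}

We prove Lemma \ref{l:circ}. We use Dinur's PCP theorem of nearly linear size \cite{Din}, combined with the reduction to bounded occurrence \cite{PY}, in the following form. A 3-CNF formula with $m$ clauses can be transformed in polynomial time into one with $M$ clauses, where $m\le M\le m\ln^Cm$ and each variable occurs a bounded number of times. Satisfiability is preserved. If the original formula is unsatisfiable, every assignment violates at least $\gamma_0M$ of the new clauses, for an absolute constant $\gamma_0>0$.

Place the variables on a horizontal line and the clauses on a parallel line above it. Join each variable to its clauses by segments in general position. There are $O(M^2)$ crossings. Replace each crossing by the standard planar circuit of three XOR operations,
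\[
(p,q)\mapsto\big(p\oplus(p\oplus q),\ (p\oplus q)\oplus q\big)=(q,p),
\]
with each XOR made of four NAND gates \cite{McC}. Evaluate each clause by a planar NAND circuit of bounded size. All wires can be drawn running upward.

Give each variable a spin, and give each gate its own two input spins and one output spin. There are three kinds of {\it elements}. A wire is an equality constraint. A test is a unary constraint asking that a clause output be true. A gate, with inputs $p,q\in\{0,1\}$ and negated output $z\in\{0,1\}$, has the penalty
\[
2(pq-2pz-2qz+3z).
\]
This vanishes if $z=pq$ and is a positive integer otherwise. Since $2pq=p+q-\one[p\ne q]$, the penalty is an integer combination of indicators of unary and binary constraints. Negative coefficients are removed by complementing the constraint. So, up to a constant, the penalty counts the violations in a fixed list of constraints on a triangle.

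We obtain a planar system of bounded degree with $n$ constraints, where $M\le n=O(M^2)$. Let $E_0$ be the sum of the constants. Then $E-E_0$ is at least the number of faulty elements, and it vanishes when there are none. A satisfying assignment therefore contributes $1$ to $\sum_sR^{E(s)-E_0}$.

Suppose the formula is unsatisfiable. A crossing without faults passes on its two inputs unchanged, so each faulty element affects at most two clauses. Every configuration thus has at least $\gamma_0M/2$ faults. The values of the variables and the set of faulty elements determine all the spins. There are at most $3M$ variables and at most $n$ elements. Hence, for $R\le n^{-2}$,
\[
\sum_sR^{E(s)-E_0}\le2^{3M}\sum_{j\ge\gamma_0M/2}(nR)^j\le2^{3M+1}n^{-\gamma_0M/2}.
\]
This is at most $1/100$ for large $m$. \qed

\end{document}
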